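# A Short Proof of the Error Bounds for Approximate Characteristic Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the two main guarantees of Farahmand [2019] for Approximate Characteristic Value Iteration (ACVI): the error propagation theorem and the resulting bound in the 2-smooth Wasserstein distance. The first follows, exactly as published, from one scalar recursion. The second follows from one Cauchy–Schwarz inequality applied to the difference of two distribution functions. For the test functions treated in the original proof, we obtain it with smaller constants. For unrestricted test functions, we show that the published constant is false when returns are small, and the same argument gives a corrected bound.

## 1 Introduction

Distributional reinforcement learning estimates the law of the return of a policy [Bellemare et al., 2023]. Farahmand [2019] represents this law by its Characteristic Function (CF) and computes it by an inexact value iteration, called ACVI. Theorem 2 of that paper bounds the final error in the frequency domain by the errors of the individual steps. Its Theorem 3 converts this to a bound between distributions.

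The original proofs, in the extended version of that paper, use five lemmas: a contraction lemma, an expansion of the iterates in products of rescaled operators, a norm bound for these products, a Taylor estimate for CFs, and a comparison of metrics adapted from Arras et al. [2017].

Part of this can be shortened by known means. In any metric for which the Bellman operator contracts, the triangle inequality gives a recursion for the error [Gerstenberg et al., 2024, Section 4.1; Hong et al., 2025, Appendix C.2]. We use this standard recursion and claim no novelty for it. It leaves the passage to distributions, for which Arras et al. [2017] use Fourier inversion for compactly supported test functions, a smooth cutoff, Leibniz estimates, and a tail bound. Farahmand [2019] omits the cutoff, so that proof covers only test functions that vanish outside the range of the returns.

We shorten the remaining steps as well. One inequality gives the contraction in both frequency-domain norms (Section 2), and with it the error propagation theorem (Section 3). Applied to the constant function $1$, the same contraction replaces the Taylor estimate. For the passage to distributions, we pair the *derivative* of the test function with the difference of the distribution functions (Section 4). This difference vanishes outside an interval that carries both distributions. We are therefore free to continue the derivative by two exponentials, and need no cutoff, smoothing, or tail bound.

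The bound between distributions needs a qualification, because read literally it is false for small returns (Appendix A). We prove the version established by the original argument for all parameters. We also prove the literal version with a corrected constant, which is smaller than the published one whenever $R_{\max}/(1-\gamma)\ge1.83$. Beyond elementary calculus, we use only the theorems of Fubini and Plancherel and the rule for the Fourier transform of a derivative.

## 2 Characteristic value function

Fix a policy $\pi$ in a Markov decision process with state space $\mathcal X$ and discount factor $0\le\gamma<1$. Let $X_t$ and $R_t$ be the states and rewards, $\mathcal P^\pi$ the transition kernel, and $\mathbb E_x$ the expectation given $X_0=x$. The return is $G=\sum_{t\ge0}\gamma^tR_t$, and $\bar V^\pi(\cdot;x)$ is its law given $X_0=x$. With $j=\sqrt{-1}$, define

$$
\tilde R(\omega;x)=\mathbb E_x\big[e^{j\omega R_0}\big],\qquad
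\tilde V^\pi(\omega;x)=\mathbb E_x\big[e^{j\omega G}\big],\qquad
(\tilde T^\pi U)(\omega;x)=\mathbb E_x\big[e^{j\omega R_0}\,U(\gamma\omega;X_1)\big].
$$

Functions $U:\mathbb R\times\mathcal X\to\mathbb C$ are taken to be measurable and such that the last expectation exists. The Bellman operator $\tilde T^\pi$ is linear and satisfies

$$
\tilde T^\pi 1=\tilde R,\qquad
\tilde T^\pi\tilde V^\pi=\tilde V^\pi,\qquad
|(\tilde T^\pi U)(\omega;x)|\le\int\mathcal P^\pi(\mathrm dy|x)\,|U(\gamma\omega;y)|. \tag{1}
$$

The middle identity follows from the Markov property by conditioning on $(R_0,X_1)$. The other two relations are immediate.

*Remark 1.* Farahmand [2019] writes the operator as $\tilde R(\omega;x)\int\mathcal P^\pi(\mathrm dy|x)U(\gamma\omega;y)$. The derivation of that form requires $R_0$ and $X_1$ to be independent given $X_0$, and the two operators then coincide. We use only linearity and (1), so we also cover the dependence that a stochastic policy can create.

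### 2.1 Contraction in both norms

Let $q\in\{1,\infty\}$ and $p>1/q$, where $1/\infty=0$. With the convention $0/0=0$, set

$$
N_{\infty,p}(h)=\sup_{\omega}\frac{|h(\omega)|}{|\omega|^p},\qquad
N_{1,p}(h)=\int\frac{|h(\omega)|}{|\omega|^p}\,\mathrm d\omega,\qquad
\|U\|_{q,p}=\sup_{x\in\mathcal X}N_{q,p}\big(U(\cdot;x)\big).
$$

Write $d_{q,p}(U_1,U_2)=\|U_1-U_2\|_{q,p}$ and $\rho=\gamma^{p-1/q}$. Infinite values are allowed. When $\gamma=0$, we read $0^0=1$ and $0\cdot\infty=0$.

**Lemma 1.** *If $U(0;\cdot)=0$, then $\|\tilde T^\pi U\|_{q,p}\le\rho\,\|U\|_{q,p}$.*

*Proof.* If $\gamma=0$, then $\tilde T^\pi U=0$. Otherwise, for every $x$,

$$
N_{q,p}\big((\tilde T^\pi U)(\cdot;x)\big)\le\sup_{y\in\mathcal X}N_{q,p}\big(U(\gamma\,\cdot;y)\big)=\gamma^{p-1/q}\,\|U\|_{q,p}.
$$

The inequality comes from (1), with an exchange of two nonnegative integrals if $q=1$. The equality is the substitution $\omega\mapsto\omega/\gamma$. $\square$

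This is Lemma 1 of Farahmand [2019], with its two calculations merged. The scaling and convexity behind it are familiar properties of Fourier-based metrics [Carrillo and Toscani, 2007].

## 3 Error propagation analysis

Given error functions $\tilde\varepsilon_k:\mathbb R\times\mathcal X\to\mathbb C$, ACVI produces

$$
\tilde V_1=\tilde R+\tilde\varepsilon_1,\qquad
\tilde V_{k+1}=\tilde T^\pi\tilde V_k+\tilde\varepsilon_{k+1}\quad(k\ge1). \tag{2}
$$

The iterates need not be CFs.

**Theorem 2.** *Let $K\ge1$, and suppose that $\tilde\varepsilon_k(0;\cdot)=0$ for $k=1,\dots,K+1$. For $q\in\{1,\infty\}$, $p>1/q$, and $\rho=\gamma^{p-1/q}$,*

$$
d_{q,p}(\tilde V_{K+1},\tilde V^\pi)\le\sum_{i=0}^K\rho^i\,\|\tilde\varepsilon_{K+1-i}\|_{q,p}+\rho^K d_{q,p}(\tilde R,\tilde V^\pi).
$$

*Proof.* Let $U_k=\tilde V_k-\tilde V^\pi$. By (1) and (2), we have $U_1=\tilde R-\tilde V^\pi+\tilde\varepsilon_1$ and $U_{k+1}=\tilde T^\pi U_k+\tilde\varepsilon_{k+1}$. In particular, each $U_k$ vanishes at $\omega=0$. The triangle inequality and Lemma 1 give

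$$
\|U_1\|_{q,p}\le d_{q,p}(\tilde R,\tilde V^\pi)+\|\tilde\varepsilon_1\|_{q,p},\qquad
\|U_{k+1}\|_{q,p}\le\rho\,\|U_k\|_{q,p}+\|\tilde\varepsilon_{k+1}\|_{q,p}.
$$

The claim follows by induction. $\square$

The cases $q=\infty$, $p\ge1$ and $q=1$, $p>1$ are the two inequalities of Theorem 2 of Farahmand [2019].

The recursion also avoids a gap in the original proof for $q=1$. Displays (28) and (29) of the extended version identify $\sup_x\int$ with $\int\sup_x$, which can be larger. Here the supremum over states always stays outside the frequency integral.

## 4 From the frequency domain to the smooth Wasserstein distance

Suppose now that $|R_t|\le R_{\max}$. The return then lies in

$$
\Omega=[-B,B],\qquad B=\frac{R_{\max}}{1-\gamma}.
$$

**Definition 1.** *For an interval $I$, let $\mathcal F_2(I)$ consist of the real $f\in\mathcal C^2(I)$ with $|f|,|f'|,|f''|\le1$. Let $\mathcal F_2^0$ consist of the $f\in\mathcal F_2(\mathbb R)$ that vanish outside $\Omega$. For a class $\mathcal F$ and state-indexed probability distributions $\bar V,\bar V'$, set*

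$$
\mathcal W_{\mathcal F}(\bar V,\bar V')=\sup_{x\in\mathcal X}\,\sup_{f\in\mathcal F}\left|\int f\,\mathrm d\bar V(\cdot;x)-\int f\,\mathrm d\bar V'(\cdot;x)\right|.
$$

The class $\mathcal F_2(\Omega)$ defines the 2-smooth Wasserstein distance $\mathcal W_{\mathcal C_2}$ between distributions on $\Omega$. Let $\bar V_{K+1}(\cdot;x)$ be the distribution with CF $\tilde V_{K+1}(\cdot;x)$. Theorem 3 of Farahmand [2019] asserts that

$$
\mathcal W_{\mathcal C_2}(\bar V_{K+1},\bar V^\pi)\le\sqrt{\frac{8B}{\pi}}\left[\sum_{i=0}^K\gamma^i\|\tilde\varepsilon_{K+1-i}\|_{\infty,1}+2\gamma^KB\right]. \tag{3}
$$

Its proof takes both distributions to lie on $\Omega$, and carries out the estimate for smooth test functions in $\mathcal F_2^0$. The next lemma handles $\mathcal F_2^0$ and $\mathcal F_2(\Omega)$ together. We write $\hat h(\omega)=\int h(t)e^{j\omega t}\,\mathrm dt$, extended to $L^2$ as usual.

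**Lemma 3.** *Let $\mu_1,\mu_2$ be probability distributions on $\mathbb R$ whose CFs satisfy $|c_1(\omega)-c_2(\omega)|\le\delta|\omega|$ for all $\omega$. Let $g:\mathbb R\to\mathbb R$ be integrable and Lipschitz, with $\mathcal E(g)=\int(g^2+g'^2)<\infty$. Then every antiderivative $F$ of $g$ satisfies*

$$
\left|\int F\,\mathrm d(\mu_1-\mu_2)\right|\le\delta\sqrt{\mathcal E(g)/2}.
$$

*Proof.* Let $H(t)=\mu_1((t,\infty))-\mu_2((t,\infty))$. Writing $F(s)=F(-\infty)+\int_{t<s}g(t)\,\mathrm dt$ and using Fubini's theorem, we get $\int F\,\mathrm d(\mu_1-\mu_2)=\int gH$.

Next, $\hat H=(c_1-c_2)/(j\omega)$. For distributions on a bounded interval, this is an integration by parts. In general, the quotient is bounded by $\min\{\delta,2/|\omega|\}$, so it is the transform of some $H_0\in L^2$. Both $H$ and $H_0$ have weak derivative $\mu_2-\mu_1$. They therefore differ by a constant, which is zero because $H$ vanishes at infinity.

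Thus $|\hat H|\le\delta$. By Plancherel's theorem and the Cauchy–Schwarz inequality,

$$
\left(\int gH\right)^2
\le\left(\frac1{2\pi}\int(1+\omega^2)|\hat g|^2\,\mathrm d\omega\right)
\left(\frac1{2\pi}\int\frac{\delta^2}{1+\omega^2}\,\mathrm d\omega\right)
=\mathcal E(g)\,\frac{\delta^2}{2}.\qquad\square
$$

The ingredients are classical. The weighted Cauchy–Schwarz step goes back to the proof of Carlson's inequality by Hardy [1936], and Arras et al. [2017] use it with the weight $(1+|\omega|)^2$. The formula for $\hat H$ underlies the Fourier expression of the Cramér distance. Cai et al. [2026, Section 3] recall that expression and give a related bound for integrable test functions. For us it matters that $F$ need not be integrable or tend to zero.

**Theorem 4.** *Let $K\ge1$, $|R_t|\le R_{\max}$, and $\tilde\varepsilon_k(0;\cdot)=0$ for $k=1,\dots,K+1$. Suppose that each $\tilde V_{K+1}(\cdot;x)$ is the CF of a probability distribution $\bar V_{K+1}(\cdot;x)$, and put*

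$$
\Delta_K=\sum_{i=0}^K\gamma^i\|\tilde\varepsilon_{K+1-i}\|_{\infty,1}+\gamma^{K+1}B.
$$

*(a) Whatever the supports of these distributions,*

$$
\mathcal W_{\mathcal F_2^0}(\bar V_{K+1},\bar V^\pi)\le\sqrt{2B}\;\Delta_K.
$$

*(b) If they lie on $\Omega$, so that $\mathcal W_{\mathcal C_2}$ is defined, then*

$$
\mathcal W_{\mathcal C_2}(\bar V_{K+1},\bar V^\pi)\le\sqrt{2B+1}\;\Delta_K.
$$

*Proof.* Since $|1-e^{j\omega G}|\le B|\omega|$, Lemma 1 and (1) give

$$
d_{\infty,1}(\tilde R,\tilde V^\pi)=\|\tilde T^\pi(1-\tilde V^\pi)\|_{\infty,1}\le\gamma B.
$$

We may assume that $\Delta_K<\infty$. By Theorem 2, Lemma 3 then applies at every state with $\delta=\Delta_K$.

(a) For $f\in\mathcal F_2^0$, take $F=f$. Then $\mathcal E(f')\le4B$.

(b) For $f\in\mathcal F_2(\Omega)$, let $g=f'$ on $\Omega$ and $g(t)=f'(\pm B)\,e^{B-|t|}$ for $\pm t>B$. Take the antiderivative $F$ that equals $f$ on $\Omega$. It has the same integral as $f$ under both distributions, and

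$$
\mathcal E(g)=\int_\Omega(f'^2+f''^2)+f'(-B)^2+f'(B)^2\le4B+2.\qquad\square
$$

The continuation in (b) is the usual extension of least $H^1$ norm.

To compare with (3), note that $\Delta_K$ is at most the bracket there, and that $2<8/\pi$. Part (a) therefore gives (3) for the test functions of the original proof, for every $B$. Part (b) gives (3) for the full class as soon as

$$
B\ge\frac{\pi}{8-2\pi}=1.829\ldots,
$$

which includes all problems with $R_{\max}\ge1$ and $\gamma\ge1/2$.

Some lower bound on $B$ is necessary, since (3) fails for $0<B<\pi/8$ (Appendix A). We do not decide whether the published constant is valid for the full class between these two thresholds, although (b) holds there too. Appendix B removes the support condition in (b).

## 5 Conclusion

Both guarantees for ACVI rest on two facts. The Bellman operator rescales the frequency and averages, and $d_{\infty,1}$ bounds the Fourier transform of a difference of distribution functions. The first fact gives the error propagation theorem and the initial error. The second gives the smooth Wasserstein bound, including the boundary contribution missing from the published constant. The best constant in Theorem 4(b) for a given $B$ remains to be found.

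## A A counterexample for small returns

**Proposition 5.** *For any $0\le\gamma<1$ and $0<B<\pi/8$, there is an instance of ACVI that violates (3), although all its iterates are CFs of distributions on $\Omega$.*

*Proof.* Take one state and the constant reward $R_{\max}=(1-\gamma)B$, so that $G=B$. Fix $0<a\le B$, and take $K$ large enough that $\gamma^{K+1}B\le a$. Let $\tilde\varepsilon_1=\dots=\tilde\varepsilon_K=0$ and

$$
\tilde\varepsilon_{K+1}(\omega)=e^{j\omega(B-a)}-e^{j\omega(1-\gamma^{K+1})B}.
$$

Then $\|\tilde\varepsilon_{K+1}\|_{\infty,1}\le a$, and $\bar V_{K+1}$ is the point mass at $B-a$. With the test function $\sin(t-B)$, inequality (3) would give

$$
\sin a\le\sqrt{8B/\pi}\,\big(a+2\gamma^KB\big).
$$

Since $8B/\pi<1$, this fails for small $a$ and sufficiently large $K$. $\square$

The example shows that any valid constant is at least $1$. The factor $\sqrt{2B+1}$ is therefore asymptotically sharp as $B\to0$.

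## B Iterates with arbitrary support

Approximation errors may move mass outside $\Omega$, a case that the original proof does not treat. The natural test class is then $\mathcal F_2(\mathbb R)$, and only the choice of $g$ changes.

**Proposition 6.** *Under the assumptions of Theorem 4(a),*

$$
\mathcal W_{\mathcal F_2(\mathbb R)}(\bar V_{K+1},\bar V^\pi)\le\sqrt{2B+6}\;\Delta_K.
$$

*In particular, the bound (3) holds for this distance when $B\ge11$.*

*Proof.* Let $f\in\mathcal F_2(\mathbb R)$ and $v=f'(B)$. Set $g=f'$ on $\Omega$, and

$$
g(B+s)=\min\{v+s,\;1,\;e^{4-s}\}\qquad(s\ge0).
$$

Let $F$ be the antiderivative that equals $f$ on $\Omega$. On $[B,B+4]$ we have $g\ge f'$, and hence $F\ge f$. Moreover,

$$
F(B+4)\ge-1+\int_0^4\min\{s-1,1\}\,\mathrm ds=1,
$$

and $F$ increases afterwards. So $F\ge f$ on all of $[B,\infty)$.

The interval $[B,B+4]$ contributes $4+(1-v^3)/3<5$ to $\mathcal E(g)$, and the exponential tail contributes $1$. Continue $F$ to the left of $\Omega$ by applying the same construction to $t\mapsto f(-t)$ and reflecting back. Then $F\ge f$ everywhere and $\mathcal E(g)\le4B+12$.

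As $\bar V^\pi$ lies on $\Omega$, where $F=f$, Lemma 3 gives at every state

$$
\int f\,\mathrm d(\bar V_{K+1}-\bar V^\pi)\le\int F\,\mathrm d(\bar V_{K+1}-\bar V^\pi)\le\sqrt{2B+6}\;\Delta_K.
$$

Replacing $f$ by $-f$ bounds the absolute value. Finally, $2B+6\le8B/\pi$ for $B\ge11$. $\square$
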